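# Two Copies for Half the Requests: The Optimal Linear Delay of Static Multi-Transmitter Coded Caching Networks with Many Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much transmitter-side redundancy a coded caching network needs when its receivers are numerous. The network has $K_T$ cache-aided transmitters, $K$ receivers that share a fixed number of popularity-agnostic cache states, and an arbitrary file popularity. We assume high SNR, a static generic channel, uncoded placement, and linear delivery that treats each request as a separate message. Delivery may span any number of slots and may use asymmetric complex signaling.

Under these assumptions we determine the optimal expected delay as $K\to\infty$. It is the delay of fully cooperating transmitters, multiplied by
$$1+(1-2^{1-K_T})\max\{2\theta-1,0\}.$$
Here $\theta$ is the probability of requesting a file that is left with one copy when files are duplicated in order of popularity. In this limit, two copies of the files that carry half of the requests are therefore as good as the whole library at every transmitter. The scheme uses polynomial interpolation and sends files of different redundancy together. It needs a number of receivers exponential in $K_T$. For fixed $\theta>0$ and independent uniform channel phases, we show that every linear scheme of the above kind needs exponentially many to come within a constant factor of the limit.

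## I. Introduction

Coded caching [1] lets one transmission serve several users, each of whom removes the unwanted part with the help of its cache. When $K$ users each store a fraction $\gamma$ of a library of $N$ files, one antenna can serve $K\gamma+1$ users at once, provided that the files can be cut into exponentially many pieces.

*Finite file size and transmitter-side redundancy.* With files of limited size, one uses only $\Lambda$ different cache states and gives each state to a group of $K/\Lambda$ users [2]. Suppose that the users are served by $K_T$ transmitters, each storing a fraction $\gamma_T$ of the library [3], and put $L=K_T\gamma_T$. Zero-forcing within each group then gives the delay $\frac{K(1-\gamma)}{L(1+\Lambda\gamma)}$ [4]. If every transmitter stores everything, this becomes the full-cooperation delay
$$T_{\rm coop}=\frac{K(1-\gamma)}{K_T(1+\Lambda\gamma)}. \tag{1}$$

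*File popularity and the square-root rule.* Lampiris, Serbetci, Spyropoulos, Caire and Elia [5] let the redundancy $L_n$ of file $n$ depend on its popularity $p_n$, while the receiver caches stay unchanged. Apart from very popular files, which may be broadcast, each request is a separate message whose cost is proportional to $1/L_n$. The best unconstrained choice is $L_n\propto\sqrt{p_n}$, with delay
$$\frac{K(1-\gamma)}{1+\Lambda\gamma}\cdot\frac{\big(\sum_n\sqrt{p_n}\big)^2}{LN}. \tag{2}$$
Their scheme serves the different redundancies one after another, and they leave open whether sending them together can help [5, Remark 1].

The cost $1/L_n$ arises because $L_n$ transmitters can null a signal at only $L_n-1$ users in one slot. But (2) is approached when the receivers are many, and many receivers could be served jointly over many slots. This suggests the question studied here: *can a large audience take the place of copies, and if so, which files still need them?*

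*Interference alignment and static channels.* Alignment can replace redundancy when the channel varies and the messages are split very finely [7], [8]. On a static channel, the same is possible with nonlinear number-theoretic schemes, again with very many layers per message [9].

Much less is known about linear schemes on static channels. Asymmetric complex signaling gives $6/5$ degrees of freedom (DoF) in the three-user interference channel and $4/3$ in the two-user X channel [10]. The two-cell uplink is solved in [11], and with single antennas its linear DoF stop growing at $4/3$. Upper bounds for interference channels with one beam per user appear in [12]. We know of no published linear scheme whose DoF on a generic static channel are proportional to $K_T$ with a bounded number of copies. The converse of [6] does not exclude one, because it concerns a single transmitter with $L$ antennas.

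### Current contribution: A median rule for transmitter-side redundancy

We keep the receiver caches of [5]. We consider all uncoded transmitter placements, and all linear schemes that treat requests as separate messages, on a static generic channel at high SNR. As $K\to\infty$ with $K_T$ and $\Lambda$ fixed, the optimal expected delay is asymptotic to
$$T_\infty=T_{\rm coop}\Big[1+(1-2^{1-K_T})(2\theta-1)^+\Big],\qquad \theta=\sum_{n>(L-1)N}p_n, \tag{3}$$
where $p_1\ge\dots\ge p_N$. In this limit:

- Full cooperation is matched if and only if there is room to duplicate files that carry half of the requests. For a large Zipf library with exponent $0.8$, about 3% of extra storage suffices.
- A third copy never helps. For Zipf exponents below one and fixed $L$, (3) is smaller than (2) by a factor of order $K_T$.
- With no redundancy, the optimal linear DoF are exactly $(1+\Lambda\gamma)K_T/(2-2^{1-K_T})$. This extends the value $4/3$ to any number of transmitters and to cache-aided receivers.
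- For $0<\theta<1$, an optimal scheme must send files of different redundancy together. This answers the question of [5, Remark 1] for many receivers.

The scheme borrows four ideas. Conjugating the signal comes from [10]. Indexing signal dimensions by monomials comes from [7]. A grid with one axis per cell was used in [13], for specially structured channels. Letting users null the other cells before the transmitters invert the effective channel comes from [14]. What is new is that each user evaluates a received polynomial at a point determined by its own channel, so that the differences between users replace variation in time. The matching converse is also new.

*Paper outline.* Section II gives the model, and Section III defines the admissible policies and states the main result. Section IV describes the scheme. Section V proves the converse and draws the consequences, and Section VI gives numerical values.

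## II. System Model & Notation

There are $K_T\ge2$ transmitters and $K$ users, each with one antenna. The gain from transmitter $j$ to user $k$ is $h_{kj}\in\mathbb C$, and $\mathbf h_k=(h_{k1},\dots,h_{kK_T})^T$. The gains have a joint density. As in [3], they stay constant throughout delivery. They are unknown during placement and known to all nodes during delivery.

The library has $N$ files of equal size. Each user requests file $n$ with probability $p_n$, independently of the other users and of the channel, where $p_1\ge\dots\ge p_N$. Each transmitter stores at most $\gamma_TN$ files, and $L=K_T\gamma_T\ge1$. The unit of time is the time that one link needs for one file at high SNR.

We assume that $K/\Lambda$, $N/K_T$, $\gamma_TN$ and $t=\Lambda\gamma$ are integers, with $0\le t<\Lambda$.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. We put
$$\beta=1-2^{1-K_T},\qquad \Phi(a,b)=a+b+\beta(a-b)^+.$$
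The function $\Phi$ is convex and positively homogeneous. It is nondecreasing in each argument, with slope less than 2. With $\theta$ as in (3), we have $T_\infty=T_{\rm coop}\,\Phi(\theta,1-\theta)$.

## III. Caching and Delivery Policies & Main Result

### A. Caching and delivery policies

*1) Receiver-side caching policy.* This policy is fixed, and it is that of [5]. The users form $\Lambda$ groups of equal size. Each file is split into equal subfiles $W^n_\tau$, one for each $\tau\subset[\Lambda]$ with $|\tau|=t$. The users of group $g$ store all subfiles with $g\in\tau$.

*2) Transmitter-side caching policy.* The subfiles are cut into equal packets, $F$ per file, where $F$ may be arbitrarily large. Each packet is stored uncoded at a nonempty set of transmitters, subject to the cache sizes.

*3) Content delivery policy.* There is one *stream* for each user and each requested packet that the user lacks. Stream $i$ has a user $k(i)$ in group $g(i)$, and its packet is cached by a set $\tau_i\not\ni g(i)$ of $t$ groups.

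The stream is carried by a real symbol $w_i$. Over $S$ slots, the transmitters send the columns of $\mathbf X=\sum_iw_i\mathbf V_i$, where $\mathbf V_i\in\mathbb C^{S\times K_T}$. Column $j$ of $\mathbf V_i$ is zero unless transmitter $j$ stores the packet.

User $k$ receives $\mathbf X\mathbf h_k$ plus noise, and subtracts the streams whose packets it has cached. Delivery succeeds if each stream $i$ has a decoder $\mathbf u_i\in\mathbb C^S$ with
$$\operatorname{Re}\big(\mathbf u_i^T\mathbf V_{i'}\mathbf h_{k(i)}\big)=\delta_{ii'}\qquad\text{whenever } g(i)\notin\tau_{i'}. \tag{4}$$

This covers all precoding and zero-forcing decoding that is linear over $\mathbb R$. The precoders and decoders do not depend on the SNR, so power scaling and noise amplification do not affect the DoF, and we omit the noise. One link carries two real symbols per slot, so the delay is $2S/F$. Our own scheme always stores and sends packets in pairs, as complex symbols.

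### B. Main result

Let $T^\star$ be the infimum of the expected delay over all the above policies.

**Theorem 1.** *For every even $\nu\ge2$,*
$$T_\infty\le T^\star\le\Big(1+\frac1\nu\Big)(1+\eta)\,T_\infty,\qquad \eta=\frac{2\Lambda}{\sqrt K}+\frac{3\Lambda(\nu+1)^{2K_T}}{K}. \tag{5}$$
*Hence $T^\star/T_\infty\to1$ as $K\to\infty$ with $K_T$ and $\Lambda$ fixed, uniformly in $N$, $L$ and the popularity. Moreover:*

*(a) The upper bound is attained with at most two copies of each packet, and with each subfile cut into $K_T$ parts. If files are stored whole and subfiles are not cut, it holds with $K_T(\eta+2p_1)$ in place of $\eta$.*

*(b) If users who request the same packet may share one stream, the expected delay is still at least $\big(1-2K\sum_np_n^2\big)T_\infty$.*

By (a), a library with $p_1\to0$ needs only the subpacketization $\binom{\Lambda}{t}$ of [5]. By (b), when also $K\sum_np_n^2\to0$, the limit (3) is optimal even among linear schemes that multicast.

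## IV. Description of the Scheme

### A. Placement at the transmitters

Each piece of content has a *home* transmitter. In the *rotated* placement, each subfile is cut into $K_T$ equal parts, and part $j$ has home $j$. In the *whole-file* placement, file $n$ has home $n$ modulo $K_T$.

All content is stored at its home $j$. The content of the $N_2=\min\{(L-1)N,N\}$ most popular files is also stored at transmitter $j+1$, modulo $K_T$. Since $K_T$ divides both $N$ and $N_2$, each transmitter stores $(N+N_2)/K_T\le\gamma_TN$ files.

An *item* is a part that one user needs, or a subfile in the whole-file placement. It is carried by one complex symbol. We first show how to deliver items without using the receiver caches.

### B. Paired slots

We join two slots into one *virtual slot*. Transmitter $j$ sends $x_{2j-1}$ in the first slot and $\overline{x_{2j}}$ in the second. User $k$ adds its first observation to the conjugate of its second, and obtains
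$$\sum_{l=1}^{R}c_{k,l}\,x_l,\qquad R=2K_T,\quad c_{k,2j-1}=h_{kj},\quad c_{k,2j}=\overline{h_{kj}}.$$
Each transmitter thus acts as two virtual transmitters. Write $\mathbf c_k=(c_{k,1},\dots,c_{k,R})$.

**Lemma 1.** *Fix $M$ distinct Laurent monomials in $R$ variables. Almost surely, any values at the points $\mathbf c_k$ of at most $M$ distinct users can be interpolated by a linear combination of these monomials. The coefficients can be chosen linear in the values.*

*Proof.* Take as many of the monomials as there are users, and form the square matrix of their values. In the expansion of its determinant, different permutations give different Laurent monomials in the $h_{kj}$ and $\overline{h_{kj}}$. After clearing denominators, the determinant is therefore a nonzero polynomial in the real and imaginary parts of the gains. It vanishes with probability zero. ∎

### C. The ring block

We arrange the virtual transmitters in a ring, with indices modulo $R$. An item may be given *type* $l$ if virtual transmitters $l$ and $l+1$ both have it. Type $2j-1$ thus needs a copy at transmitter $j$ only, whereas type $2j$ needs copies at $j$ and $j+1$. In Lemmas 2 and 3, items of the same type must belong to distinct users.

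**Lemma 2.** *In $2(\nu+1)^R$ slots one can deliver up to $\nu(\nu+1)^{R-1}$ items of each of the $R$ types.*

*Proof.* Use one virtual slot for each monomial $\zeta_1^{m_1}\cdots\zeta_R^{m_R}$ with $0\le m_l\le\nu$. For each type $l$, take a polynomial
$$f_l=\sum_{s=0}^{\nu-1}\zeta_l^{\,s}f_{l,s},$$
where $f_{l,s}$ does not involve $\zeta_l$ and has degree at most $\nu$ in each other variable. Its coefficients will be linear functions of the items of type $l$ alone.

Virtual transmitter $l$ sends the coefficients of $\zeta_lf_l-f_{l-1}$. User $k$ then receives the coefficients of
$$Y_k=\sum_{l=1}^R\big(c_{k,l}\,\zeta_l-c_{k,l+1}\big)f_l.$$
To decode an item of type $l$, the user substitutes $\zeta_{l'}=c_{k,l'+1}/c_{k,l'}$ for every $l'\ne l$. Call this point $\mathbf z_k$. All other types vanish, and the coefficient of $\zeta_l^{\,s}$ becomes
$$c_{k,l}\,f_{l,s-1}(\mathbf z_k)-c_{k,l+1}\,f_{l,s}(\mathbf z_k),\qquad f_{l,-1}=0. \tag{6}$$

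Divide the items of type $l$ into levels $s=0,\dots,\nu-1$, with at most $(\nu+1)^{R-1}$ items in each. Choose $f_{l,0},f_{l,1},\dots$ in turn, so that (6) equals the desired symbol for every item of level $s$. This prescribes the values $f_{l,s}(\mathbf z_k)$.

Lemma 1 applies, because the monomials $\prod_{l'\ne l}(c_{l'+1}/c_{l'})^{m_{l'}}$ are distinct. Indeed, the exponent of $c_{l+1}$ determines $m_{l+1}$, the exponent of $c_{l+2}$ then determines $m_{l+2}$, and so on around the ring. ∎

The block delivers $K_T\nu/(\nu+1)$ items per slot, although half of its items have a single copy.

### D. The punctured block

When only single-copy items are sent, some slots can be left out.

**Lemma 3.** *Let $\nu$ be even. In at most $(1+\beta)(\nu+1)^{K_T}$ slots one can deliver up to $\nu(\nu+1)^{K_T-1}$ items of each odd type.*

*Proof.* Repeat the construction with only the $K_T$ variables and polynomials of the odd types, now indexed by $j\in[K_T]$. User $k$ receives
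$$Y_k=\sum_{j}\big(h_{kj}\,\zeta_j-\overline{h_{kj}}\big)f_j.$$
To decode an item from transmitter $j$, it substitutes $\zeta_{j'}=\overline{h_{kj'}}/h_{kj'}$ for $j'\ne j$. The coefficient of $\zeta_j^{\,s}$ becomes
$$h_{kj}\,f_{j,s-1}(\mathbf z_k)-\overline{h_{kj}}\,f_{j,s}(\mathbf z_k). \tag{7}$$

Use only the odd levels $s=1,3,\dots,\nu-1$. They involve disjoint pairs $(f_{j,s-1},f_{j,s})$. Since $\mathbf z_k$ does not involve $h_{kj}$, expression (7) is an arbitrary combination of $2(\nu+1)^{K_T-1}$ distinct Laurent monomials. By Lemma 1, each of the $\nu/2$ levels can serve that many items.

A user computes (7) from the virtual slots with $m_j=s$, which is odd. The slots in which all exponents are even are therefore never read, and we omit them. They form at least a fraction $2^{-K_T}$ of all slots, and $2(1-2^{-K_T})=1+\beta$. ∎

*Example 1.* Let $K_T=\nu=2$. The virtual slots form a $3\times3$ grid without its corners, which makes 10 physical slots. A user of transmitter 1 combines the slots $(1,0),(1,1),(1,2)$ with weights $1,z,z^2$, where $z=\overline{h_{k2}}/h_{k2}$. This removes transmitter 2 and leaves one equation in the six coefficients of $f_1$. Each transmitter thus serves six users, and 12 users are served in 10 slots.

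### E. Combining the blocks with the receiver caches

**Lemma 4.** *Suppose that items with the same home belong to distinct users, and that each transmitter is home to at most $a$ single-copy items and at most $b$ two-copy items. For even $\nu$, these items can be delivered in at most*
$$S(a,b)=(1+1/\nu)\,\Phi(a,b)+3(\nu+1)^{2K_T}$$
*slots.*

*Proof.* If $a\le b$, give some two-copy items an odd type, so that each type has at most $\lceil(a+b)/2\rceil$ items. Repeated ring blocks then need at most $(1+1/\nu)(a+b)$ slots, plus one block for rounding.

If $a>b$, send up to $b$ items of each type in ring blocks. At most $a-b$ items per transmitter remain, and these go in punctured blocks. The total is at most $(1+1/\nu)\big[2b+(1+\beta)(a-b)\big]$ slots, plus one block of each kind. The bracket equals $\Phi(a,b)$.

The two extra blocks together have at most $3(\nu+1)^{2K_T}$ slots. ∎

As in [4], delivery has one round for each set $\chi$ of $t+1$ groups. In that round, every user of a group $g\in\chi$ is sent the subfile with index $\chi\setminus\{g\}$ of its requested file.

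We apply Lemma 4 to each group separately, and transmit the sum of the $t+1$ signals. A user of group $g$ has cached all the content sent to the other groups in this round, so it subtracts their signals. Appendix I computes the expected delay, which proves the upper bound in (5) and part (a) of Theorem 1.

## V. Performance Analysis

### A. A bound for all linear schemes

**Theorem 2.** *Let all channel gains be nonzero. Suppose that (4) holds over $S$ slots for $A$ streams whose packets have one copy and $B$ streams whose packets have several. Then*
$$2(t+1)K_T\,S\ \ge\ \Phi(A,B).$$

The proof measures the decoders with a notion of rank in which up to $t+1$ groups may reuse a dimension. It is modelled on the rank formula for a union of matroids [15].

Let $\mathcal U=(\mathcal U_1,\dots,\mathcal U_\Lambda)$ be subspaces of a finite-dimensional space $\mathcal E$ over $\mathbb F\in\{\mathbb R,\mathbb C\}$. Define
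$$r_{\mathbb F}(\mathcal U)=\min_{\mathcal Q}\Big\{(t+1)\dim\mathcal Q+\sum_g\dim\big((\mathcal U_g+\mathcal Q)/\mathcal Q\big)\Big\},$$
where $\mathcal Q$ ranges over the subspaces of $\mathcal E$. This rank is monotone and is at most $(t+1)\dim\mathcal E$. It is subadditive over direct sums, as one sees by taking the direct sum of the minimizers.

If the $\mathcal U_g$ are real subspaces of a complex space, and $\mathbb C\mathcal U$ denotes their complex spans, then
$$r_{\mathbb C}(\mathbb C\mathcal U)\le r_{\mathbb R}(\mathcal U)\le2\,r_{\mathbb C}(\mathbb C\mathcal U). \tag{8}$$
For the first inequality, take the complex span of a real minimizer. For the second, view a complex minimizer as a real subspace.

**Lemma 5.** *Let $\mathcal U$ be a tuple of subspaces of a real space $\mathcal E$, and let $\mathcal I$ be a set of streams. Let each $i\in\mathcal I$ have a vector $d_i\in\mathcal E$ and a linear functional $\phi_i$ on $\mathcal E$. Suppose that, for all $i'\in\mathcal I$ and $g\notin\tau_{i'}$,*
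$$\phi_{i'}(\mathcal U_g)=0,\qquad \phi_{i'}(d_i)=\delta_{ii'}\ \text{ for all } i\in\mathcal I \text{ with } g(i)=g.$$
*Put $\mathcal U'_g=\mathcal U_g+\operatorname{span}\{d_i:g(i)=g\}$. Then $r_{\mathbb R}(\mathcal U')\ge r_{\mathbb R}(\mathcal U)+|\mathcal I|$.*

*Proof.* The functionals of the streams of group $g$ vanish on $\mathcal U_g$ and are dual to the vectors $d_i$ of that group. Hence $\sum_g\dim\mathcal U'_g=\sum_g\dim\mathcal U_g+|\mathcal I|$. For the same reason, any element of $\mathcal U'_g$ on which all $\phi_i$ vanish lies in $\mathcal U_g$.

Write $r_{\mathbb R}(\mathcal U')=\sum_g\dim\mathcal U'_g-\max_{\mathcal Q}\Delta'(\mathcal Q)$, where
$$\Delta'(\mathcal Q)=\sum_g\dim(\mathcal U'_g\cap\mathcal Q)-(t+1)\dim\mathcal Q.$$
Define $\Delta$ in the same way for $\mathcal U$. It suffices to show that $\max\Delta'\le\max\Delta$.

Replace $\mathcal Q$ by $\mathcal Q\cap\ker\phi_i$. If this changes $\mathcal Q$, its dimension drops by one, and each $\dim(\mathcal U'_g\cap\mathcal Q)$ drops by at most one. Such a drop can occur only for the $t+1$ groups in $\tau_i\cup\{g(i)\}$, because $\phi_i$ vanishes on every other $\mathcal U'_g$. So $\Delta'$ does not decrease.

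After this has been done for every $i\in\mathcal I$, we have $\mathcal U'_g\cap\mathcal Q=\mathcal U_g\cap\mathcal Q$ for all $g$. Thus $\Delta'(\mathcal Q)=\Delta(\mathcal Q)$. ∎

*Proof of Theorem 2.* Let $\mathcal I_j$ be the set of streams stored only at transmitter $j$, and let $\mathcal I_0$ contain the other $B$ streams. For $J\subseteq[K_T]$ put $\mathcal I_J=\mathcal I_0\cup\bigcup_{j\in J}\mathcal I_j$, and define
$$\mathcal Y^J_g=\operatorname{span}_{\mathbb C}\{\mathbf u_i:i\in\mathcal I_J,\ g(i)=g\},\qquad \rho(J)=r_{\mathbb C}(\mathcal Y^J)\le(t+1)S.$$

*Step 1: adding one transmitter.* Let $j\notin J$, and view $\mathbb C^S$ as a real space. For $i\in\mathcal I_j$, let $\mathbf v_i$ be column $j$ of $\mathbf V_i$, and set
$$\phi_i(\mathbf y)=\operatorname{Re}(\mathbf y^T\mathbf v_i),\qquad d_i=h_{k(i)j}\mathbf u_i.$$
Let $\mathcal U_g$ be the real span of the vectors $h_{k(i)j}\mathbf u_i$ with $i\in\mathcal I_J$ and $g(i)=g$.

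By (4), Lemma 5 applies with $\mathcal I=\mathcal I_j$. Since the gains are nonzero, $\mathbb C\mathcal U=\mathcal Y^J$ and $\mathbb C\mathcal U'=\mathcal Y^{J\cup\{j\}}$. Together with (8), this gives
$$2\rho(J\cup\{j\})\ge\rho(J)+|\mathcal I_j|. \tag{9}$$

*Step 2: counting all streams.* View $\mathbb C^{S\times K_T}$ as a real space, and set $\phi_i(\mathbf Z)=\operatorname{Re}\operatorname{tr}(\mathbf Z^T\mathbf V_i)$. For $i\in\mathcal I_0$, let $d_i=\mathbf u_i\mathbf h_{k(i)}^T$. For $i\in\mathcal I_j$ with $j\ge1$, let $d_i$ be the same matrix with every column except the $j$th set to zero.

Apply Lemma 5 to $\mathcal I_0$, starting from the zero subspaces. Then apply it to $\bigcup_{j\ge1}\mathcal I_j$, starting from the subspaces just obtained. The hypotheses follow from (4), except for pairs of single-copy streams at different transmitters. For those pairs, $d_i$ and $\mathbf V_{i'}$ occupy different columns, so $\phi_{i'}(d_i)=0$.

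The final tuple has real rank at least $A+B$. Every matrix in its $g$th subspace has its $j$th column in $\mathcal Y_g^{\{j\}}$. Monotonicity, subadditivity and (8) therefore give
$$2\sum_{j=1}^{K_T}\rho(\{j\})\ge A+B. \tag{10}$$

*Step 3: averaging.* Let $\rho_m$ be the average of $\rho(J)$ over the sets of size $m$. By (10) and (9),
$$\rho_1\ge\frac{A+B}{2K_T},\qquad \rho_{m+1}-\frac{A}{K_T}\ge\frac12\Big(\rho_m-\frac{A}{K_T}\Big).$$
Iterating the second inequality $K_T-1$ times yields
$$2K_T\,\rho_{K_T}\ge2A+2^{1-K_T}(B-A)=A+B+\beta(A-B).$$
Both $\rho_1$ and $\rho_{K_T}$ are at most $(t+1)S$, which proves the theorem. ∎

*Proof of the lower bounds in Theorem 1.* Fix a placement. Let $\sigma_n$ be the fraction of the packets of file $n$ that have one copy, and put $\sigma=\sum_np_n\sigma_n$. The cache sizes imply $\sum_n(1-\sigma_n)\le(L-1)N$. Since the $p_n$ are nonincreasing, $\sigma\ge\theta$.

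Every packet is missing from the caches of exactly $K(1-\gamma)$ users. Hence
$$\mathbb E A=K(1-\gamma)F\sigma,\qquad \mathbb E B=K(1-\gamma)F(1-\sigma).$$
Theorem 2 and Jensen's inequality give
$$\mathbb E[2S/F]\ge T_{\rm coop}\,\Phi(\sigma,1-\sigma)\ge T_\infty.$$

For part (b), discard every user whose file is also requested by someone else, and set the corresponding symbols to zero. The remaining streams satisfy (4). On average at most $K^2\sum_np_n^2$ users are discarded, and each reduces $\Phi(A,B)$ by at most $2(1-\gamma)F$. The bound thus falls by at most $2K\big(\sum_np_n^2\big)T_{\rm coop}$, and $T_{\rm coop}\le T_\infty$. ∎

### B. Consequences for popularity-aware placement

**Corollary 1 (median rule).** *Let $n_{1/2}$ be the least $n$ with $p_1+\dots+p_n\ge1/2$. Then $T_\infty=T_{\rm coop}$ if and only if $L\ge1+n_{1/2}/N$.*

*Proof.* Since $\beta>0$, both statements are equivalent to $\theta\le1/2$. ∎

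**Corollary 2.** *Compared with uniform popularity, the popularity $p$ reduces $T_\infty$ by the factor*
$$\frac{1+\beta(3-2L)^+}{1+\beta(2\theta-1)^+}.$$
*This factor is always below 2, and it equals 1 for $L\ge3/2$.*

*Proof.* Under uniform popularity, $\theta=(2-L)^+$. Any other popularity has a value of $\theta$ that is no larger. ∎

*Remark 1.* For $L\ge3/2$, the transmitters need not know the popularity at all. Cut each subfile into $2K_T$ parts, one of each type. Ring blocks then approach $T_{\rm coop}$ for every demand.

**Corollary 3.** *If no slot carries both single-copy and multi-copy streams, the expected delay is at least $(1+\beta\theta)T_{\rm coop}$. This exceeds $T_\infty$ whenever $0<\theta<1$.*

*Proof.* Apply Theorem 2 to the two sets of slots separately. Since $\Phi(A,0)+\Phi(0,B)=A+B+\beta A$, taking expectations gives $(1+\beta\sigma)T_{\rm coop}$, and $\sigma\ge\theta$. ∎

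At $\theta=1/2$, serving the two sub-libraries separately thus loses at least a factor $3/2-2^{-K_T}$, however well each of them is served.

### C. The number of receivers

Taking $\nu=2$ in (5) shows that $K\ge\Lambda^29^{K_T}$ receivers suffice for $T^\star\le7T_\infty$. The exponential dependence on $K_T$ cannot be removed.

**Theorem 3.** *Let $K\ge3$, and let the phases of the gains be independent and uniform. Then*
$$\frac{T^\star}{T_\infty}\ \ge\ \frac{\theta\,(t+1)}{22\,\Lambda}\sqrt{\frac{K_T}{\ln K}}.$$

*Proof.* See Appendix II. ∎

For fixed $\Lambda$ and $\theta>0$, a bounded ratio therefore requires $\ln K=\Omega(K_T)$.

## VI. Numerical Evaluation

*Scenario 1: the limit.* Consider a Zipf popularity with exponent $\alpha<1$, and let $N\to\infty$. For $1\le L\le2$ we have $\theta\to1-(L-1)^{1-\alpha}$, so the threshold of Corollary 1 tends to $1+2^{-1/(1-\alpha)}$.

Table I lists the DoF divided by $1+\Lambda\gamma$. This quantity is $L(1-\alpha/2)^2/(1-\alpha)$ for (2), and $K_T/\Phi(\theta,1-\theta)$ for (3).

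**Table I.** Limiting values for $K_T=20$. The two DoF columns use $L=1.1$.

| $\alpha$ | Square-root rule (2) | Optimal linear (3) | $L$ needed for $T_{\rm coop}$ |
|---|---|---|---|
| 0 | 1.10 | 11.1 | 1.500 |
| 0.4 | 1.17 | 13.4 | 1.315 |
| 0.6 | 1.35 | 16.6 | 1.177 |
| 0.8 | 1.98 | 20.0 | 1.031 |

These values need far more receivers than the scenarios of [5], which have at most 50 users per group.

*Scenario 2: few transmitters.* With few transmitters, gains appear at moderate sizes. For $L=1$, zero-forcing serves one user per slot in each active group. With $\nu=2$, the punctured block serves 54 users in 38 slots when $K_T=3$. It serves 216 users in 130 slots when $K_T=4$.

## VII. Final Remarks and Conclusions

With many receivers on a static channel, the optimal linear delay depends on the popularity only through $\theta$. The square-root allocation gives way to a simple rule: duplicate files in order of popularity until half of the requests are covered.

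The result has three main limitations.

1. The converse covers linear delivery and uncoded placement. The penalty for $\theta>1/2$ is not an information-theoretic one, as nonlinear alignment [9] shows.
2. The scheme is a high-SNR construction, and we have not bounded the noise amplification of the interpolation.
3. When repeated requests are common, multicasting can beat (3), and the optimum in that regime remains open.

It would also be useful to know the optimal delay when $K$ is only polynomial in $K_T$.

## Appendix I. Expected Delay of the Scheme

Let $m=K/\Lambda$. There are $\binom{\Lambda}{t+1}$ rounds, and
$$\binom{\Lambda}{t+1}\Big/\binom{\Lambda}{t}=\frac{\Lambda(1-\gamma)}{t+1}=\frac{K_T\,T_{\rm coop}}{m}.$$

*Rotated placement.* A slot lasts $1/\big(K_T\binom{\Lambda}{t}\big)$. In each group, count the users who request a single-copy file and the users who request a two-copy file. Let $a$ and $b$ be the maxima of these two counts over the groups. In a round, each user has one item per home, so Lemma 4 bounds the delay by $T_{\rm coop}S(a,b)/m$.

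Let $\xi$ be the Euclidean norm of the vector of deviations of all the counts from their means. The counts are binomial and their means sum to $K$. Their variances thus sum to at most $K$, and $\mathbb E\xi\le\sqrt K$.

We have $a\le m\theta+\xi$ and $b\le m(1-\theta)+\xi$. Since $\Phi(x+\xi,y+\xi)=\Phi(x,y)+2\xi$,
$$\mathbb E\,\Phi(a,b)\le m\,\Phi(\theta,1-\theta)+2\sqrt K.$$
The expected delay is therefore at most $(1+1/\nu)\big[\Phi(\theta,1-\theta)+\eta\big]T_{\rm coop}$. As $\Phi(\theta,1-\theta)\ge1$, this gives (5).

*Whole-file placement.* A slot is now $K_T$ times longer, and the counts are taken per group and per home.

In a nonincreasing list of probabilities, the entries in one residue class modulo $K_T$ sum to at most $p_1$ plus $1/K_T$ of the total. Indeed, each such entry after the first is at most the average of the $K_T$ consecutive entries that end with it.

Apply this to the two-copy files and to the single-copy files. The means of the counts still sum to $K$, so
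$$\mathbb E\,\Phi(a,b)\le\frac{m}{K_T}\Phi(\theta,1-\theta)+2mp_1+2\sqrt K.$$
Substituting into the delay bound $K_TT_{\rm coop}S(a,b)/m$ proves part (a). ∎

## Appendix II. Proof of Theorem 3

### A. A change of inner product

The following scaling lemma is known; see [16] for vectors and [17] for the general form. We include a proof for completeness.

**Lemma 6.** *Let $\mathcal D_k$ be subspaces of $\mathbb R^w$ with $\sum_k\dim\mathcal D_k=Dw$. Suppose that $\sum_k\dim(\mathcal D_k\cap\mathcal W')<D\dim\mathcal W'$ for every proper nonzero subspace $\mathcal W'$. Then, for some inner product, the orthogonal projectors $\mathbf P_k$ onto $\mathcal D_k$ satisfy $\sum_k\mathbf P_k=D\mathbf I$.*

*Proof.* Let the columns of $\mathbf B_k$ be a basis of $\mathcal D_k$. We minimize $\Psi(\mathbf M)=\sum_k\ln\det(\mathbf B_k^T\mathbf M\mathbf B_k)$ over positive definite $\mathbf M$ of determinant one.

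Take a minimizing sequence, with eigenvalues $e^{\lambda_1}\le\dots\le e^{\lambda_w}$, whose orthonormal eigenbases converge. Let $\mathcal W_l$ be the span of the first $l$ limit vectors, and put $n_l=\sum_k\dim(\mathcal D_k\cap\mathcal W_l)$.

In the limit basis, consider the minor of $\mathbf B_k$ on the rows $l$ at which $\dim(\mathcal D_k\cap\mathcal W_l)$ increases. It is nonzero, because it is triangular with nonzero diagonal for a basis of $\mathcal D_k$ adapted to the flag. By the Cauchy–Binet formula and $\sum_l\lambda_l=0$, there is a constant $C$ such that eventually
$$\Psi+C\ge\sum_l(n_l-n_{l-1})\lambda_l=\sum_{l<w}(Dl-n_l)(\lambda_{l+1}-\lambda_l).$$
Every $Dl-n_l$ in the last sum is positive. So the $\lambda_l$ stay bounded, and the minimum is attained.

Use the minimizer as the inner product. Stationarity gives $\sum_k\operatorname{tr}(\mathbf P_k\mathbf Z)=0$ for every traceless symmetric $\mathbf Z$. Hence $\sum_k\mathbf P_k$ is a multiple of $\mathbf I$, and its trace is $Dw$. ∎

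### B. Single-copy streams of one group

Let $\varphi_{kj}$ be the phase of $h_{kj}$, and put $\mu=\sqrt{6K_T\ln K}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(2K)\ge5/6$,
$$\sum_j\cos2(\varphi_{kj}-\varphi_{k'j})\le\mu\qquad\text{for all }k\ne k'. \tag{11}$$
Assume (11). Fix a group, and keep only its single-copy streams. Stream $i$ is sent by transmitter $j(i)$ with precoding column $\mathbf v_i$.

View $\boldsymbol\omega_{kj}=h_{kj}/|h_{kj}|$ as a unit vector of $\mathbb R^2=\mathbb C$. Define the real bilinear form $\psi_i(\mathbf u,\boldsymbol\omega)=\operatorname{Re}(\boldsymbol\omega\,\mathbf u^T\mathbf v_i)$. Let $\mathcal D_k\subseteq\mathbb C^S$ be the real span of the decoders of user $k$. By (4):

- (i) if $k(i)\ne k$, then $\psi_i(\cdot,\boldsymbol\omega_{kj(i)})$ vanishes on $\mathcal D_k$;
- (ii) the functionals $\psi_i(\cdot,\boldsymbol\omega_{kj(i)})$ with $k(i)=k$ form a basis of the dual of $\mathcal D_k$.

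Let $D$ be the maximum of $\sum_k\dim(\mathcal D_k\cap\mathcal W)/\dim\mathcal W$ over the nonzero real subspaces $\mathcal W\subseteq\mathbb C^S$. The group has at most $2SD$ single-copy streams. We claim that $D\le9\sqrt{K_T\ln K}$, and we may assume $D\ge2$.

Choose a maximizer $\mathcal W$ of least dimension $w$. Replace each $\mathcal D_k$ by $\mathcal D_k\cap\mathcal W$, and discard streams until (ii) holds again. There remain $Dw$ streams. By Lemma 6, $\mathcal W$ has an inner product with $\sum_k\mathbf P_k=D\mathbf I$.

Regard each $\psi_i$ as a vector in $\mathcal W\otimes\mathbb R^2$. Let transmitter $j$ have $a_j$ remaining streams, of which $a_{kj}$ belong to user $k$. By (i) and (ii), their vectors are linearly independent. Let $\boldsymbol\Pi_j$ be the orthogonal projector onto their span.

By (i), the projector $\mathbf P_k\otimes\boldsymbol\omega_{kj}\boldsymbol\omega_{kj}^T$ annihilates all of these vectors except those of user $k$. Its product with $\boldsymbol\Pi_j$ thus has rank at most $a_{kj}$, and hence trace at most $a_{kj}$. Therefore
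$$\mathbf M_j=\sum_k\mathbf P_k\otimes\big(\mathbf I-2\boldsymbol\omega_{kj}\boldsymbol\omega_{kj}^T\big)$$
satisfies $\operatorname{tr}(\boldsymbol\Pi_j\mathbf M_j)\ge(D-2)a_j$. By the Cauchy–Schwarz inequality, $\operatorname{tr}\mathbf M_j^2\ge(D-2)^2a_j$. Summing over $j$,
$$(D-2)^2Dw\le2\sum_{k,k'}\operatorname{tr}(\mathbf P_k\mathbf P_{k'})\sum_j\cos2(\varphi_{kj}-\varphi_{k'j})\le2K_TDw+2\mu D^2w.$$
The last step uses (11), together with $\operatorname{tr}(\mathbf P_k\mathbf P_{k'})\ge0$ and $\sum_{k,k'}\operatorname{tr}(\mathbf P_k\mathbf P_{k'})=D^2w$.

It follows that $D\le4+2\mu+\sqrt{2K_T}$. For $K\ge3$ and $K_T\ge2$, this is at most $9\sqrt{K_T\ln K}$, as claimed.

Summing over the groups gives $A\le18\Lambda S\sqrt{K_T\ln K}$ under (11). The demands are independent of the channel, and $\mathbb EA\ge K(1-\gamma)F\theta$. Hence
$$T^\star\ge\frac56\cdot\frac{K(1-\gamma)\,\theta}{9\Lambda\sqrt{K_T\ln K}}.$$
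Dividing by $T_\infty\le2T_{\rm coop}$ completes the proof. ∎
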